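\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\CH}{\operatorname{CH}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\psimplex}{\mathcal{P}^m_\nu}
\newcommand{\secalg}{\mathcal{B}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Boosting with an Unreliable Weak Learner:\\ The Exponent Is $\sqrt{2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ERLPBoost, C-ERLPBoost, and MLPBoost reach soft margin $g-\epsilon$ in
$O(\frac{1}{\epsilon^2}\ln\frac{m}{\nu})$ iterations if every hypothesis they
receive has edge at least $g$. Here $m$ is the sample size and $\nu$ is the
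capping parameter. We ask what happens when the weak learner meets its guarantee
on only a fraction $\beta$ of the calls. If the booster is told any one of $g$,
$\epsilon$, and $\beta$, the iteration bound grows by the factor $1/\beta$.

We show that if the booster is told none of them, the best power of $1/\beta$ is
$(1/\beta)^{\sqrt2}$. A sorting-based algorithm attains this exponent, and no
booster has a smaller one. The Frank-Wolfe scheme of Mitsuboshi, Hatano, and
Takimoto has exponent $2$, and no secondary algorithm improves it. The exponent
$\sqrt2$ comes from a more general result. Under a mild regularity condition, we
determine up to a constant factor how close the soft margin can be to the $k$th
largest edge for all $k$ simultaneously.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A voting classifier with a large margin on most training examples generalizes
well~\citep{sfbl98}. Soft margin optimization looks for such a classifier by
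linear programming (LP), and boosting solves this LP by asking a weak learner for
one hypothesis at a time. The usual assumption is that every answer has edge at
least $g$, for an unknown $g$. Then ERLPBoost~\citep{wgv08} and
C-ERLPBoost~\citep{ss10} reach soft margin $g-\epsilon$ in $O(L/\epsilon^2)$
iterations, where $L=\ln(m/\nu)$.

\citet{mht22} place both algorithms in one Frank-Wolfe (FW) scheme. The scheme
consults an arbitrary secondary algorithm and accepts its proposal only if it is
at least as good as the FW step, so poor proposals do no harm. The weak learner is
treated differently. The optimality gap of the scheme is defined through the
\emph{smallest} edge seen so far, and one poor hypothesis voids the guarantee.
Yet weak learners are often heuristics, such as greedy tree builders, that do
well on some distributions and badly on others. Can a booster ignore poor
hypotheses as cheaply as it ignores poor proposals?

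Suppose that at least $\beta T$ of the $T$ answers have edge at least $g$, and
that the others are arbitrary. One would hope to reach soft margin $g-\epsilon$
once $T$ is of order $\beta^{-1}L/\epsilon^2$. This is easy if $g$, $\epsilon$, or
$\beta$ is given. A booster that is given only its number of calls cannot tell
which answers are failures, and it must compete with every quantile of the edges
at once. We determine the cost of doing so in three steps.

First, we analyze the FW scheme. With its stopping rule removed, it needs
$O(\beta^{-2}L/\epsilon^2)$ iterations. No choice of the regularization parameter
and the secondary algorithm lowers the exponent $2$.

Second, we give a scheme that needs only
\[
  O\left(\frac{1}{\beta^{\sqrt2}}\cdot\frac{1}{\epsilon^2}\ln\frac m\nu\right)
\]
iterations, for all $g$, $\epsilon$, and $\beta$ simultaneously. It aims at target
levels above the best soft margin found so far, and it rations the number of calls
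spent on each level.

Third, we prove a lower bound for all boosters, including randomized ones with
unlimited computation. It shows that $\sqrt2$ cannot be replaced by a smaller
exponent. In fact, the two bounds match for every regular trade-off between
reliable and unreliable weak learners. We also show that the FW scheme is optimal
among guarantees that do not depend on $T$, and that the total squared excess of
the edges over the final soft margin has minimax order $L^{3/4}T^{1/4}$.

Table~\ref{tab:comparison} summarizes the results on the exponent.

\begin{table}[h]
\centering
\caption{The exponent $\kappa$ in the iteration bound
$O(\beta^{-\kappa}\epsilon^{-2}\ln\frac m\nu)$ when $g$, $\epsilon$, and $\beta$
are unknown. The FW scheme includes C-ERLPBoost, ERLPBoost, and MLPBoost with
short steps. $\secalg$ is an optional secondary algorithm.}
\label{tab:comparison}
\medskip
\begin{tabular}{lccc}
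\toprule
 & FW scheme & Algorithm~\ref{alg:levels} & Any booster\\
\midrule
Best exponent & $2$ & $\sqrt2$ & $\ge\sqrt2$\\
Proposals compared by & smoothed objective & soft margin & --\\
Work per iteration & sorting, $\secalg$ & sorting, $\secalg$ & unrestricted\\
\bottomrule
\end{tabular}
\end{table}

\section{Basic definitions}
\label{sec:definitions}
Fix examples $(\bm x_1,y_1),\dots,(\bm x_m,y_m)$ with labels in $\{\pm1\}$ and a
capping parameter $\nu\in[1,m/2]$. Throughout, $L=\ln(m/\nu)\ge\ln2$. We identify
a hypothesis $h$ with the vector $\bm a=(y_ih(\bm x_i))_{i=1}^m\in[-1,1]^m$. A
combined hypothesis is then a point $\bm z$ in the convex hull $\CH$ of such
vectors. We write $\avg(\bm z)$ for the mean of the entries of $\bm z$, and
$x_+=\max\{x,0\}$.

Let $\psimplex=\{\bm d\in[0,1/\nu]^m\mid\|\bm d\|_1=1\}$ and
$\Delta(\bm d)=\sum_id_i\ln(md_i)$. The soft margin and its smoothed version with
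parameter $\eta>0$ are
\[
  \rho(\bm z)=\min_{\bm d\in\psimplex}\bm d^\top\bm z,
  \qquad
  G_\eta(\bm z)=\min_{\bm d\in\psimplex}
  \Big[\bm d^\top\bm z+\frac1\eta\Delta(\bm d)\Big].
\]
In the notation of \citet{mht22}, $\bm z=A\bm w$ and
$G_\eta(\bm z)=-\tilde f^\star(-A\bm w)$. The second minimum is attained at
$\nabla G_\eta(\bm z)$. Both minima can be computed by sorting, in $O(m\ln m)$
time. We use the following known facts.

\begin{lemma}[see \citealp{ss10}]
\label{lem:basic}
For all $\bm z,\bm u\in\mathbb R^m$,
\begin{align}
  \rho(\bm z)&\le G_\eta(\bm z)\le\rho(\bm z)+L/\eta,\label{eq:bias}\\
  \nabla G_\eta(\bm z)^\top\bm z&\le G_\eta(\bm z)\le\avg(\bm z),\label{eq:avg}\\
  G_\eta(\bm z+\bm u)&\ge G_\eta(\bm z)+\nabla G_\eta(\bm z)^\top\bm u
     -\frac\eta2\|\bm u\|_\infty^2.\label{eq:smooth}
\end{align}
\end{lemma}
The first two lines hold because $0\le\Delta\le L$ on $\psimplex$ and $\Delta$
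vanishes at the uniform distribution. The third is dual to the $1$-strong
convexity of $\Delta$ in the $\ell_1$-norm.

\subsection{Boosting with an unreliable weak learner}
In iteration $t=1,\dots,T$, the booster sends $\bm d_t\in\psimplex$ and receives
$\bm a_t\in[-1,1]^m$, whose edge is $\gamma_t=\bm d_t^\top\bm a_t$. The answer may
depend on $\bm d_1,\dots,\bm d_t$ in any way. At the end, the booster outputs
$\bm z_T\in\CH(\{\bm a_1,\dots,\bm a_T\})$. It knows $m$, $\nu$, and, unless we
say otherwise, $T$. Let $\gamma_{(1)}\ge\dots\ge\gamma_{(T)}$ be the sorted edges.

\begin{definition}[profile]
A \emph{profile} is a sequence $\varphi_1\ge\dots\ge\varphi_T>0$. It is
\emph{regular} if $k\varphi_k$ is non-decreasing in $k$. A booster \emph{achieves}
$\varphi$ if, against every weak learner,
\begin{equation}
  \rho(\bm z_T)\ge\gamma_{(k)}-\varphi_k\qquad\text{for all }k\in[T].
  \label{eq:goal}
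\end{equation}
\end{definition}
The classical guarantee is the case $k=T$, with $\varphi_T=O(\sqrt{L/T})$.
Regularity says that the error decreases no faster than $1/k$.

\begin{definition}[exponent]
A booster has \emph{exponent} $\kappa$ if there is a constant $C$ such that, for
all $m$, $\nu$, and $T$, it achieves
$\varphi_k=C\sqrt{L/T}\,(T/k)^{\kappa/2}$.
\end{definition}
Equivalently, the following holds for all $g$, $\epsilon>0$, and $\beta\in(0,1]$.
If at least $\beta T$ edges are at least $g$, and
$T\ge C^2\beta^{-\kappa}L/\epsilon^2$, then $\rho(\bm z_T)\ge g-\epsilon$.

\subsection{The Frank-Wolfe scheme}
By the \emph{FW scheme} we mean Algorithm~1 of \citet{mht22} with the short-step
rule. We leave $\eta$ free and remove the stopping rule, which a single poor
hypothesis would trigger. The scheme starts with the uniform $\bm d_1$ and sets
$\bm z_1=\bm a_1$. For $t\ge2$, it sends $\bm d_t=\nabla G_\eta(\bm z_{t-1})$ and
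forms $\bm z_{t-1}+\lambda_t(\bm a_t-\bm z_{t-1})$, where $\lambda_t\in[0,1]$
maximizes the lower bound~\eqref{eq:smooth}. A secondary algorithm proposes
another point of $\CH(\{\bm a_1,\dots,\bm a_t\})$, and $\bm z_t$ is the one with
the larger $G_\eta$.

By~\eqref{eq:avg} and~\eqref{eq:smooth}, for all $\lambda\in[0,1]$,
\begin{equation}
  G_\eta(\bm z_t)-G_\eta(\bm z_{t-1})\ge
  \lambda\big(\gamma_t-G_\eta(\bm z_{t-1})\big)
  -\frac\eta2\lambda^2\|\bm a_t-\bm z_{t-1}\|_\infty^2.
  \label{eq:fw}
\end{equation}
In particular, $G_\eta(\bm z_t)$ never decreases. This is the only property of the
step that we use, so our results also cover line search.

\section{Related work}
\label{sec:related}
The closest work is that of \citet{mht22}. Their scheme gives C-ERLPBoost when
there is no secondary algorithm, and ERLPBoost when the secondary algorithm
maximizes $G_\eta$ over the hull. It gives MLPBoost when the secondary algorithm
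solves the LP of LPBoost~\citep{dbs02}. The published guarantees for the three
algorithms, and those for SoftBoost~\citep{wgr07} and
AdaBoost$^*_\nu$~\citep{rw05}, refer to a lower bound on all the edges. Regret
bounds compare the margin with the average edge~\citep{fs99}, which is far below
$g$ if failures are frequent.

The training error bound of AdaBoost adapts to all the edges~\citep{fs97}, but
AdaBoost need not reach margin $g-\epsilon$. The variant AdaBoost$_\varrho$
analyzed by \citet{rw05} has a similar adaptive bound for one \emph{given} target
margin. Our inner update is a capped version of this idea, and
Lemma~\ref{lem:interval} is the usual potential argument for it. The same idea
appears in convex optimization as the Polyak step size and in level
methods~\citep{lnn95}. \citet{hk19} show that, with an exact oracle, not knowing
the optimal value costs the Polyak method at most a logarithmic factor. An exact
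oracle gives upper bounds on the optimal value. An unreliable weak learner gives
none, since a small edge may be a failure. Setting the target from the margin
already attained goes back to arc-gv~\citep{b99}; see also \citet{rsd07}.

Lower bounds of order $\epsilon^{-2}\ln m$ for margin maximization are due to
\citet{ky99}; see also \citet{glm19}. Like these works, we use a random sign
matrix. Our weak learner lures the booster away from the uniform distribution and
then cuts it off, which is also the mechanism of the classical hard example for
Kelley's method~\citep[Section~3.3]{n04}. Asking for one guarantee at all
accuracies follows the uniform-PAC viewpoint of \citet{dlb17}. \citet{ch24} study
a different price of adaptivity, for unknown scale parameters in stochastic
optimization. We know of no earlier study of the simultaneous
guarantee~\eqref{eq:goal}.

\section{Main results}
\label{sec:main}
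We begin with what the FW scheme achieves. We then show that, up to constant
factors, the achievable regular profiles are those with
\begin{equation}
  \varphi_k\ \ge\ \min\left\{1,\ \frac{L}{k\varphi_n},\ \sqrt{\frac{LT}{kn}}\right\}
  \qquad\text{for all }1\le k\le n\le T.
  \label{eq:star}
\end{equation}
The exponent $\sqrt2$ is derived in Section~\ref{sec:consequences}.

\subsection{The exponent of the Frank-Wolfe scheme}
The first half of the next theorem is the recursion of \citet{mht22}, applied only
to the iterations with a large edge.

\begin{theorem}[The FW scheme]
\label{thm:fw}
For every $\eta\ge1/2$ and every secondary algorithm, the FW scheme achieves
$\varphi_k=L/\eta+8\eta/k$. With $\eta=\sqrt{LT}$, it has exponent $2$. No choice
of $\eta=\eta(m,\nu,T)$ and of the secondary algorithm gives a smaller exponent.
\end{theorem}
\begin{proof}
Fix $k$, and let $\epsilon_t=\gamma_{(k)}-G_\eta(\bm z_t)$. This sequence is
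non-increasing, and $\epsilon_1\le2$. By~\eqref{eq:bias}, it suffices to show
$\epsilon_T\le8\eta/k$, so assume $\epsilon_T>0$. At least $k-1$ iterations
$t\ge2$ have $\gamma_t\ge\gamma_{(k)}$. In each of them, \eqref{eq:fw} with
$\lambda=\epsilon_{t-1}/(4\eta)$ gives
$\epsilon_t\le\epsilon_{t-1}-\epsilon_{t-1}^2/(8\eta)$, and hence
$1/\epsilon_t\ge1/\epsilon_{t-1}+1/(8\eta)$. Therefore
$1/\epsilon_T\ge1/2+(k-1)/(8\eta)\ge k/(8\eta)$.

For $\eta=\sqrt{LT}$, the profile is at most $9\sqrt{L/T}\,(T/k)$. The last claim
is proved in Appendix~\ref{app:fw}.
\end{proof}

If $\epsilon$ is known, the choice $\eta=2L/\epsilon$ reaches $g-\epsilon$ once
$\beta T\ge32L/\epsilon^2$. If $\beta$ is known, $\eta=\sqrt{L\lceil\beta T\rceil}$
gives the same order. If $g$ is known, one can discard the failures and restart
the scheme with doubling horizons on the remaining answers. So any one of the
three parameters is enough for the factor $1/\beta$.

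\subsection{A scheme with rationed target levels}
Let $b$ be the best soft margin found so far. Suppose that the booster aims at a
level $\theta>b$ and ignores edges below $\theta$. If $\theta$ is far above $b$,
it may ignore many useful answers. If $\theta$ is close to $b$, it must start
afresh many times on the way up. Algorithm~\ref{alg:levels} tries a distant level
first and moves to a closer one when the budget of that level is spent.

An \emph{interval of depth} $i\ge0$ is a set $I=[r2^{-i},(r+1)2^{-i})$ with
$r\in\mathbb Z$. Its \emph{level} $\theta_I$ is its right endpoint. Each interval
keeps a counter $c_I$, a weighted sum of hypotheses $\bm v_I$, and the total
weight $W_I$ of that sum. These are created when they are first needed.

\begin{algorithm}[t]
\caption{Boosting with rationed levels}
\label{alg:levels}
\begin{algorithmic}[1]
\REQUIRE A horizon $T$, integer budgets $n_0,n_1,\ldots\ge0$ of which some is at
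least $T$, and a secondary algorithm $\secalg$ that returns a convex combination
of its arguments.
\STATE Set $b=-1$. Every interval $I$ starts with $c_I=0$, $W_I=0$, and
$\bm v_I=\bm 0$.
\FOR{$t=1,\dots,T$}
\STATE Take the least depth $i$ at which the interval $I$ containing $b$ has
$c_I<n_i$, and set $I_t=I$.
\STATE Send $\bm d_t=\nabla G_1(\bm v_I)$ and receive $\bm a_t$, with edge
$\gamma_t$.
\STATE Set $\alpha_t=(\gamma_t-\theta_I)_+$.
\STATE Update $\bm v_I\gets\bm v_I+\alpha_t\bm a_t$, $W_I\gets W_I+\alpha_t$, and
$c_I\gets c_I+1$.
\STATE Let $\bm z_t$ have the largest soft margin among
$\secalg(\bm a_1,\dots,\bm a_t)$, $\bm z_{t-1}$ (if $t>1$), and $\bm v_I/W_I$ (if
$W_I>0$). Set $b=\rho(\bm z_t)$.
\ENDFOR
\ENSURE $\bm z_T$.
\end{algorithmic}
\end{algorithm}

As in the FW scheme, $\secalg$ is arbitrary. It may simply return $\bm a_t$, and
then the main work in an iteration is sorting. Proposals are now compared by the
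soft margin itself, so the LPBoost solution is always a best proposal. We say that
iteration $t$ \emph{uses} $I_t$. We first bound the cost of one interval.

\begin{lemma}
\label{lem:interval}
Every interval $I$ satisfies $\sum_{t:I_t=I}\alpha_t^2\le8L$.
\end{lemma}
\begin{proof}
By~\eqref{eq:smooth}, an iteration that uses $I$ increases $G_1(\bm v_I)$ by at
least $\alpha_t\gamma_t-\alpha_t^2/2=\alpha_t\theta_I+\alpha_t^2/2$. Consider the
moment just before the last use of $I$, and let $S$ be the sum of $\alpha_t^2$
over its earlier uses. Since $G_1(\bm 0)=0$, we have
$G_1(\bm v_I)\ge\theta_IW_I+S/2$.

At this moment $b\in I$, so $b<\theta_I$. Either $W_I=0$ and $\bm v_I=\bm 0$, or
$\bm v_I/W_I$ has already been a candidate for the output. In both cases
$\rho(\bm v_I)\le bW_I\le\theta_IW_I$. Now~\eqref{eq:bias} gives $S\le2L$. The
last use adds at most $4\le6L$.
\end{proof}

\begin{theorem}[A guarantee for Algorithm~\ref{alg:levels}]
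\label{thm:upper}
Let $\varphi$ be a regular profile that satisfies~\eqref{eq:star}, and let
$n_i=|\{k\in[T]\mid\varphi_k\ge2^{-i}\}|$. Then, for every $\secalg$,
Algorithm~\ref{alg:levels} achieves $600\varphi$. If the run is stopped after
$T'<T$ iterations, the same inequalities hold for $\bm z_{T'}$, the edges seen so
far, and $k\le T'$.
\end{theorem}
\begin{proof}
The proof uses only that there are at most $T$ iterations. Let $b^*$ be the last
value of $b$, and fix $k$. If $600\varphi_k\ge2$, there is nothing to prove.
Otherwise, choose an integer $s\ge0$ such that $\epsilon=2^{-s}$ satisfies
$300\varphi_k<\epsilon\le600\varphi_k$. Call an iteration \emph{high} if
$\gamma_t>b^*+\epsilon$. We show that fewer than $k$ iterations are high.

We first collect some facts about the budgets. By definition, $\varphi_n\ge2^{-i}$
if and only if $n\le n_i$. Regularity then gives
\begin{equation}
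  n_{i+1}\ge\min\{2n_i,T\}\quad(i\ge0),
  \qquad
  n_i\le2^ik\varphi_k\quad(i\le s).
  \label{eq:budgets}
\end{equation}
For the second inequality, note that $n_i<k$, so that
$n_i2^{-i}\le n_i\varphi_{n_i}\le k\varphi_k$ if $n_i\ge1$. Since $\varphi_k<1$,
condition~\eqref{eq:star} reads
\begin{equation}
  \frac{k\varphi_k^2}{L}\ge
  \min\Big\{\frac{\varphi_k}{\varphi_n},\frac Tn\Big\}\qquad(k\le n\le T).
  \label{eq:star2}
\end{equation}
The case $n=k$ gives $k\varphi_k^2\ge L$.

For $i\ge s$ with $n_i<T$, put $M_i=\min\{2^i\epsilon,T/n_i\}$, where
$T/0=\infty$. We claim that
\[
  M_i\le M:=\frac{\epsilon}{\varphi_k}\cdot\frac{k\varphi_k^2}{L}.
\]
If $n_i<k$, then $\varphi_k<2^{-i}$, and so
$M_i\le2^i\epsilon<\epsilon/\varphi_k\le M$. If $n_i\ge k$, apply~\eqref{eq:star2}
with $n=n_i+1\le2n_i$. Since $\varphi_n<2^{-i}$ and $\epsilon/\varphi_k\ge2$, we
get $M\ge(\epsilon/\varphi_k)\min\{2^i\varphi_k,T/(2n_i)\}\ge M_i$.

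Any two of the $M_i$ that equal $2^i\epsilon$ differ by a factor of at least $2$.
By~\eqref{eq:budgets}, so do any two that equal $T/n_i$. Hence
\begin{equation}
  \sum_{i\ge s:\,n_i<T}M_i\le4M=\frac{4k\varphi_k\epsilon}{L}.
  \label{eq:sumM}
\end{equation}

Now we count the high iterations. Every used interval contains a number that is at
most $b^*$. At depth $i$, label these intervals $r=0,1,2,\dots$ from right to
left, where $r=0$ is the interval containing $b^*$ and unused intervals are also
counted. Interval $r$ has level at most $b^*+(1-r)2^{-i}$. So a high iteration
that uses it has
\begin{equation}
  \alpha_t>\epsilon+(r-1)2^{-i}.
  \label{eq:alpha}
\end{equation}

Consider a depth $i\le s$. The intervals $r=0,1$ are used at most $2n_i$ times in
total. By Lemma~\ref{lem:interval} and~\eqref{eq:alpha}, the others account for at
most $8L\,4^i\sum_{r\ge2}(r-1)^{-2}\le14L\,4^i$ high iterations.
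By~\eqref{eq:budgets}, the depths $i\le s$ together contribute at most
\[
  \frac{4k\varphi_k}{\epsilon}+\frac{19L}{\epsilon^2}.
\]

Next consider a depth $i+1$ with $i\ge s$, and let $\omega=2^{-i-1}\le\epsilon/2$.
Here~\eqref{eq:alpha} gives $\alpha_t>\epsilon/2+r\omega$. We bound the number of
high iterations at this depth in two ways. Summing over all intervals gives
\[
  \sum_{r\ge0}\frac{8L}{(\epsilon/2+r\omega)^2}
  \le8L\Big(\frac4{\epsilon^2}+\frac2{\epsilon\omega}\Big)
  \le\frac{32L}{\epsilon\omega}
  =\frac{64L}{\epsilon^2}\,2^i\epsilon.
\]
On the other hand, an interval of depth $i+1$ is used only after its parent has
been used $n_i$ times. This requires $n_i<T$, and it happens for at most $2T/n_i$
intervals. Each of them accounts for at most $32L/\epsilon^2$ high iterations. So
depth $i+1$ contributes at most $64LM_i/\epsilon^2$. By~\eqref{eq:sumM}, these
depths together contribute at most $256k\varphi_k/\epsilon$.

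Since $L\le k\varphi_k^2$ and $\varphi_k/\epsilon<1/300$, the number of high
iterations is at most
\[
  k\Big(260\,\frac{\varphi_k}{\epsilon}+19\,\frac{\varphi_k^2}{\epsilon^2}\Big)<k.
\]
Thus $\gamma_{(k)}\le b^*+\epsilon\le b^*+600\varphi_k$.
\end{proof}

\subsection{A lower bound for every booster}
The weak learner of this subsection works in phases. In phase $j$, it offers a
slightly useful hypothesis again and again, until the booster moves most of its
weight to a certain subset of the examples. A booster that does not move wastes
many small edges. A booster that moves receives large edges that are of no use for
the soft margin. The next phase raises the soft margin a little, so that the small
edges no longer count, and starts again with a new subset. The large edges still
count, and they accumulate.

The next lemma supplies the subsets and the useless hypotheses. It is proved in
Appendix~\ref{app:table}. Fix $Z\subset[m]$ with $|Z|=\lfloor31\nu/32\rfloor$, and
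let $R=[m]\setminus Z$. The set $Z$ is padding that lets us treat every
$\nu\le m/2$.

\begin{lemma}
\label{lem:table}
Let $J,K\in[T]$ and $m\ge10^8T^4$. There are a number $\mu>0$ with
$\frac1{12}\min\{1,L/K\}\le\mu^2\le\frac13$ and vectors
$\bm\chi_j,\bm\xi_{j,r}\in\{\pm1\}^R$, for $j\in[J]$ and $r\in[K]$, with the
following property. Put
\[
  \bm q^{\pm}_{j,r}=\pm\bm\xi_{j,r}+\mu\big(\bm\chi_j-\tfrac12\bm 1\big)\in[-2,2]^R.
\]
For every $j\in[J]$ and $\sigma\in\{+,-\}^K$, there is a set $E\subset R$ with
$|E|\ge\nu-|Z|$ such that $\bm\chi_j=1$ on $E$, and the vectors
$\bm q^{\sigma_r}_{j,r}$ and $\bm q^\pm_{j',r}$ have non-positive mean over $E$
for all $r\in[K]$ and $j'\ne j$.
\end{lemma}

\begin{theorem}[A dichotomy]
\label{thm:dichotomy}
Let $J,K,n\in[T]$ with $Jn\le T$. Let $m\ge10^8T^4$ and
$0<\epsilon\le10^{-4}\min\{1,\sqrt{L/K}\}$. There is a weak learner such that, in
every run of every booster, at least one of the following holds.
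\begin{itemize}
\item[(a)] At least $n$ edges are at least $\rho(\bm z_T)+\epsilon/J$.
\item[(b)] At least $JK$ edges are at least $\rho(\bm z_T)+\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\pi=1-|Z|/\nu\in[1/32,1]$. Every $\bm d\in\psimplex$ has mass at least $\pi$
on $R$. Write $\bar{\bm d}$ for $\bm d$ conditioned on $R$. Let
$\delta=\epsilon/J$ and $b_j=8(j-1)\delta$, so that $0\le b_j\le8\epsilon$ for
$j\in[J]$. Define hypotheses that are zero on $Z$ and are given on $R$ by
\[
  \bm u_j=\frac1\pi\big(b_j\bm 1+4\delta(\bm 1-\bm\chi_j)\big),
  \qquad
  \bm p^\pm_{j,r}=\frac{36\epsilon}{\pi\mu}\,\bm q^\pm_{j,r}.
\]
Their entries are at most $256\epsilon$ and $2304\epsilon/\mu$ in absolute value,
respectively. Both bounds are less than $1$, because
$\epsilon/\mu\le10^{-4}\sqrt{12}$.

The weak learner starts in phase $1$. In phase $j$, it answers $\bm d$ as follows.
\begin{itemize}
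\item If $\bar{\bm d}^\top\bm\chi_j<3/4$, it returns $\bm u_j$. The edge is at
least $b_j+\delta$.
\item Otherwise, suppose that this case occurs for the $r$th time in the phase.
It picks a sign $\sigma_r$ with $\sigma_r\bar{\bm d}^\top\bm\xi_{j,r}\ge0$ and
returns $\bm p^{\sigma_r}_{j,r}$. Since
$\bar{\bm d}^\top\bm q^{\sigma_r}_{j,r}\ge\mu/4$, the edge is at least
$9\epsilon$.
\end{itemize}
If the phase has now lasted $n$ iterations, the weak learner quits. If not, and
the second case has occurred $K$ times in the phase, it moves to phase $j+1$, or
quits if $j=J$. After quitting, it always returns $\bm 0$. It quits within
$Jn\le T$ iterations.

Let $j$ be the last phase. Complete its signs arbitrarily to
$\sigma\in\{+,-\}^K$, and take the set $E$ from Lemma~\ref{lem:table}. Let
$\bm d^*$ put weight $1/\nu$ on each example of $Z$ and weight $\pi/|E|\le1/\nu$
on each example of $E$. Then $\bm d^*\in\psimplex$. Under $\bm d^*$, the
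hypothesis $\bm u_j$ has edge $b_j$. Each earlier $\bm u_{j'}$ has edge at most
$b_{j'}+8\delta\le b_j$, and every other answer has edge at most $0$. Therefore
$\rho(\bm z_T)\le b_j$.

If the last phase lasted $n$ iterations, its edges are all at least $b_j+\delta$,
and (a) holds. Otherwise all $J$ phases were completed. Then $JK$ edges are at
least $9\epsilon\ge b_j+\epsilon$, and (b) holds.
\end{proof}

The theorem holds for every sequence of distributions, so randomization does not
help. Restricting the weak learner to $\pm1$-valued hypotheses does not help
either. Replace each example by $N$ copies and $\nu$ by $N\nu$. In place of an
entry $a_i$, assign $+1$ to the $\lfloor(1+a_i)N/2\rfloor$ copies that are
heaviest under the current distribution, and $-1$ to the rest. Each $\gamma_t$
drops by at most $2/N$, and no edge under $\bm d^*$, spread evenly over the
copies, increases.

We can now prove the converse of Theorem~\ref{thm:upper}.

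\begin{theorem}[Necessity of~\eqref{eq:star}]
\label{thm:lower}
Let $m\ge10^8T^4$. If some booster achieves the profile $\varphi$, then
\[
  \varphi_k\ge10^{-9}\min\left\{1,\ \frac{L}{k\varphi_n},\
  \sqrt{\frac{LT}{kn}}\right\}
  \qquad\text{for all }1\le k\le n\le T.
\]
In particular, $10^9\varphi$ satisfies~\eqref{eq:star}.
\end{theorem}
\begin{proof}
Let $\epsilon$ be the right-hand side, and suppose that $\varphi_k<\epsilon$. Put
$K_0=\lfloor10^{-8}L/\epsilon^2\rfloor$. Since $\epsilon\le10^{-9}$, we have
$K_0\ge10^{-8}L/(2\epsilon^2)\ge1$. Let $K=\min\{k,K_0\}$ and
$J=\lceil k/K\rceil$. We check that $Jn\le T$ and $\epsilon/J>\varphi_n$.

For $J=1$, this holds because $\varphi_n\le\varphi_k$. For $J\ge2$, we have
$J\le2k/K_0\le4\cdot10^8k\epsilon^2/L$. The bound $\epsilon^2\le10^{-18}LT/(kn)$
gives $Jn\le T$. The bound $\epsilon\le10^{-9}L/(k\varphi_n)$ gives
$\epsilon/J\ge L/(4\cdot10^8k\epsilon)>\varphi_n$.

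So Theorem~\ref{thm:dichotomy} applies. Case (a) contradicts~\eqref{eq:goal} at
index $n$. Since $JK\ge k$, case (b) contradicts it at index $k$.
\end{proof}

Thus, on large samples, Algorithm~\ref{alg:levels} with suitable budgets matches
every regular profile of every booster up to an absolute constant.

\subsection{The optimal exponent and other consequences}
\label{sec:consequences}

\begin{theorem}[The optimal exponent]
\label{thm:sqrt2}
There is a booster that does not know $T$ and satisfies, after every number $T$ of
iterations,
\[
  \rho(\bm z_T)\ge\gamma_{(k)}-2200\sqrt{\frac LT}\Big(\frac Tk\Big)^{1/\sqrt2}
  \qquad\text{for all }k\in[T].
\]
Hence it has exponent $\sqrt2$. No booster has a smaller exponent, even if it
knows $T$.
\end{theorem}
\begin{proof}
Let $\zeta=1/\sqrt2$. The profile $\varphi_k=\sqrt{L/T}\,(T/k)^\zeta$ is regular.
Write $x=T/k$ and $y=T/n$. After division by $\sqrt{L/T}$, condition~\eqref{eq:star}
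follows from
\[
  x^\zeta\ge\min\{xy^{-\zeta},\sqrt{xy}\}.
\]
If $y\le x^{2\zeta-1}$, then $\sqrt{xy}\le x^\zeta$. Otherwise
$xy^{-\zeta}\le x^{1-2\zeta^2+\zeta}=x^\zeta$, because $2\zeta^2=1$. By
Theorem~\ref{thm:upper}, the profile $600\varphi$ is achievable when $T$ is known.

For unknown $T$, run this algorithm with the horizons $1,2,4,\dots$ in turn, and
keep the combination with the largest soft margin. Every run that starts by time
$T$ has horizon $H\le T$. Let $\epsilon>0$, and suppose that $N\ge1$ edges of this
run exceed $\rho(\bm z_T)+\epsilon$. Theorem~\ref{thm:upper} gives
$\epsilon<600\sqrt{L/H}\,(H/N)^\zeta$, that is,
$N<H^{1-\zeta}(600\sqrt L/\epsilon)^{\sqrt2}$. The sum of $H^{1-\zeta}$ over the
runs is less than $6T^{1-\zeta}$. So fewer than $k$ edges exceed
$\rho(\bm z_T)+\epsilon$ when $\epsilon=600\sqrt{L/T}\,(6T/k)^\zeta$. Finally,
$600\cdot6^\zeta<2200$.

For the lower bound, fix the ratio $m/\nu$ and an integer $J\ge2$. Take any
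$T\ge LJ^{2+\sqrt2}$ and $m\ge10^8T^4$. Apply Theorem~\ref{thm:dichotomy} with
\[
  K=\big\lceil T/J^{2+\sqrt2}\big\rceil,\qquad n=\lfloor T/J\rfloor,\qquad
  \epsilon=10^{-4}\sqrt{L/K}.
\]
Here $L\le K\le2T/J^{2+\sqrt2}$ and $n\ge T/(2J)$. So
$\epsilon\ge cJ^{1+\zeta}\sqrt{L/T}$ with $c=10^{-4}/\sqrt2$. Suppose that the
booster has exponent $\kappa\ge0$ with constant $C$. In case (a) we have
$T/n\le2J$, and in case (b) we have $T/(JK)\le J^{1+\sqrt2}$. Since
$1+\zeta=(1+\sqrt2)\zeta$, the two cases give, respectively,
\[
  cJ^{\zeta}\le C(2J)^{\kappa/2}
  \qquad\text{or}\qquad
  c\big(J^{1+\sqrt2}\big)^{\zeta}\le C\big(J^{1+\sqrt2}\big)^{\kappa/2}.
\]
If $\kappa<2\zeta=\sqrt2$, both fail for large $J$.
\end{proof}

The lower bound uses only two success rates, of orders $\beta=1/J$ and
$\beta^{1+\sqrt2}$. A booster can be tuned to either one, but it cannot beat the
exponent $\sqrt2$ at both.

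\paragraph{Guarantees that do not depend on the horizon.}
The profile of Theorem~\ref{thm:fw} holds however many failures occur. Among
guarantees of this kind, it is optimal up to a constant factor. In particular, no
such guarantee tends to zero with the number of successes.

\begin{corollary}
\label{cor:infinite}
Fix the ratio $m/\nu$. Let $\varphi_1\ge\varphi_2\ge\dots>0$ be such that
$(\varphi_1,\dots,\varphi_T)$ is achievable for all $T$ and all $m$. Then there is
$\eta\in(0,\infty)$ such that
$\varphi_k\ge\frac12\cdot10^{-9}\min\{1,L/\eta+\eta/k\}$ for all $k$.
\end{corollary}
\begin{proof}
Letting $T$ and $m$ grow in Theorem~\ref{thm:lower} gives
$\varphi_k\ge10^{-9}\min\{1,L/(k\varphi_n)\}$ for all $n\ge k$. Let
$\varphi_\infty=\lim_n\varphi_n$. If $\varphi_\infty=0$, then
$\varphi_k\ge10^{-9}$ for all $k$, a contradiction. So we may put
$\eta=L/\varphi_\infty$. Then $\varphi_k\ge L/\eta$ and
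$\varphi_k\ge10^{-9}\min\{1,\eta/k\}$. Averaging the two bounds gives the claim.
\end{proof}

\paragraph{The sum of squared edges.}
For one given target $\theta$, the proof of Lemma~\ref{lem:interval} shows that a
booster exceeds soft margin $\theta$ as soon as
$\sum_t(\gamma_t-\theta)_+^2>2L$. This is adaptivity in the sense of AdaBoost. To
have it for all targets at once, one must bound
\[
  V_T=\sum_{t=1}^T\big(\gamma_t-\rho(\bm z_T)\big)_+^2.
\]
The best bound is no longer of order $L$.

\begin{corollary}
\label{cor:squares}
Let $T\ge L$. With suitable budgets, Algorithm~\ref{alg:levels} guarantees
$V_T=O(L^{3/4}T^{1/4})$. If $m\ge10^8T^4$, some weak learner forces
$V_T=\Omega(L^{3/4}T^{1/4})$ on every booster.
\end{corollary}
\begin{proof}
Let $\tau=(T/L)^{1/4}$, and let $Q=2^{i_0}$ be the power of two in $[\tau,2\tau)$.
Set $n_i=0$ for $i<i_0$ and $n_i=\lceil2^iT/Q^2\rceil$ for $i\ge i_0$. At most
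$3Q$ intervals of depth $i_0$ are used. For $i\ge i_0$, at most
$2T/n_i\le2Q^22^{-i}$ intervals of depth $i+1$ are used. This makes at most $7Q$
intervals, so $\sum_t\alpha_t^2\le56LQ$ by Lemma~\ref{lem:interval}.

Let $b^*=\rho(\bm z_T)$. A used interval whose level exceeds $b^*$ contains $b^*$.
Hence $\sum_t(\theta_{I_t}-b^*)_+^2\le\sum_{i\ge i_0}n_i4^{-i}\le2T/Q^3+4/3$.
Since $(\gamma_t-b^*)_+\le\alpha_t+(\theta_{I_t}-b^*)_+$, we get
$V_T\le112LQ+4T/Q^3+3=O(L\tau)$.

For the lower bound, use Theorem~\ref{thm:dichotomy} with $J=\lfloor\tau\rfloor$,
$K=\lceil L\rceil$, $n=\lfloor T/J\rfloor$, and $\epsilon=10^{-4}/2$. Then
$V_T\ge\epsilon^2\min\{n/J^2,JK\}\ge\epsilon^2L\tau/2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
A booster can ignore poor proposals of a secondary algorithm at no cost in
iterations, but it cannot do the same with poor hypotheses.
Condition~\eqref{eq:star} gives the cost up to constant factors for regular
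profiles. When the success rate $\beta$, the guarantee, and the accuracy are all
unknown, the optimal exponent of $1/\beta$ is $\sqrt2$, while that of the FW
scheme is $2$.

These are worst-case results. We have not optimized the constants or run
experiments. The lower bound uses a sample of size at least of order $T^4$ and a
weak learner that remembers the earlier distributions. The trade-off for smaller
samples, and for specific heuristics such as greedy decision trees, remains open.

\appendix
\section{Technical lemmas and proofs}

\subsection{Proof of Lemma~\ref{lem:table}}
\label{app:table}
\begin{proof}
Let $B=\lceil L/2\rceil$, let $\ell$ be the smallest odd integer with
$\ell\ge K/B$, and put $\mu=1/\sqrt{3\ell}$. Since
$1\le\ell\le2K/L+2\le4\max\{1,K/L\}$, the bounds on $\mu^2$ hold. Also
$\ell\le K+1\le2T$, so $\mu^2\ge1/(6T)$.

Draw all entries of $\bm\chi_j$ and $\bm\xi_{j,r}$, for $j\in[J]$ and
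$r\in[B\ell]$, independently and uniformly from $\{\pm1\}$. The vectors with $r>K$
are used only in this proof. Split $[B\ell]$ into $B$ blocks of size $\ell$.

Fix $j$ and $\sigma$, and set $\sigma_r=+$ for $r>K$. Let $E$ be the set of
$i\in R$ such that $\chi_j(i)=1$ and the sum of $\sigma_r\xi_{j,r}(i)$ over each
block is negative. Because $\ell$ is odd, each $i\in R$ belongs to $E$
independently with probability
\[
  2^{-B-1}\ge\tfrac14\,2^{-L/2}\ge\tfrac14\sqrt{\nu/m}.
\]
Since $|R|\ge m/2$, the expected size of $E$ is at least $\sqrt{\nu m}/8$. By the
Chernoff bound, $|E|\ge\sqrt{\nu m}/16$ except with probability at most
$e^{-\sqrt m/64}\le e^{-3T}$. In that case $|E|\ge\nu/32+1\ge\nu-|Z|$, because
$\sqrt{\nu m}\ge\max\{\nu,32\}$.

Condition on such a set $E$. The examples in $E$ remain independent. Let $S$ be a
sum of $\ell$ independent uniform signs. H\"older's inequality gives
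\[
  \mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{\ell/3}.
\]
By symmetry within a block, $\sigma_r\xi_{j,r}(i)$ has conditional mean
$-\mathbb E|S|/\ell\le-\mu$ for $i\in E$. So $q^{\sigma_r}_{j,r}(i)$ has
conditional mean at most $-\mu+\mu/2=-\mu/2$. For $j'\ne j$, the conditioning does
not affect $q^\pm_{j',r}(i)$, whose mean is $-\mu/2$.

All these variables lie in $[-2,2]$. By Hoeffding's inequality, each of the at
most $2JK$ means over $E$ is positive with probability at most
\[
  \exp\Big(-\frac{|E|\mu^2}{32}\Big)
  \le\exp\Big(-\frac{\sqrt m}{3072\,T}\Big)\le e^{-3T}.
\]
A union bound over $j$ and $\sigma$ shows that the total failure probability is at
most $J2^K(1+2JK)e^{-3T}\le3T^32^Te^{-3T}<1$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:fw}}
\label{app:fw}
The next lemma gives one weak learner for small $\eta$ and one for large $\eta$.
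The second works because the FW step moves the distribution within a constant
number of iterations, whatever the secondary algorithm does.

\begin{lemma}
\label{lem:fwlower}
Let $m>T$ be a power of two, and let $\nu=m/2$. Consider the FW scheme with any
$\eta>0$ and any secondary algorithm.
\begin{itemize}
\item[(i)] Some weak learner makes all $T$ edges at least
$\rho(\bm z_T)+\frac14\min\{1,1/\eta\}$.
\item[(ii)] Some weak learner makes $J=\lfloor\min\{\eta/256,\,T/10^6\}\rfloor$
edges at least $\rho(\bm z_T)+1/16$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\bm\chi_1,\dots,\bm\chi_{m-1}\in\{\pm1\}^m$ from a Hadamard matrix, so that
they are orthogonal to each other and to $\bm 1$.

(i) Let $c=\min\{1,1/\eta\}$, and always return
$\bm a=\frac c2(\bm 1-\bm\chi_1)$. Then $\bm z_t=\bm a$ and $\rho(\bm a)=0$. The
first edge is $c/2$. The distribution proportional to $e^{-\eta a_i}$ minimizes
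$\bm d^\top\bm a+\Delta(\bm d)/\eta$ over the whole simplex. Its entries are at
most $2/m$, so it equals $\nabla G_\eta(\bm a)$. Hence every later edge is
$c/(1+e^{\eta c})\ge c/4$.

(ii) Assume $J\ge1$. Let $\delta=2/\eta$ and $b_j=8(j-1)\delta$, so that
$b_{J+1}\le1/16$. Define
\[
  \bm u_j=b_j\bm 1+4\delta(\bm 1-\bm\chi_j),\qquad
  \bm p_j=\tfrac12\bm\chi_j-\tfrac14\bm 1.
\]
In phase $j\in[J]$, the weak learner first returns $\bm u_j$ for $5\cdot10^5$
iterations. It then keeps returning $\bm u_j$ while $\bm d_t^\top\bm\chi_j<3/4$.
When $\bm d_t^\top\bm\chi_j\ge3/4$, it returns $\bm p_j$, whose edge is at least
$1/8$, and the phase ends. After phase $J$, it returns $\bm 0$.

Every answer has mean at most $1/16$, so $\rho(\bm z_T)\le1/16$. It remains to
show that each phase lasts at most $10^6$ iterations. Write $G$ for the current
value of $G_\eta(\bm z_t)$. We also show by induction that $G\ge b_j-9\delta$ at
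the start of phase $j$. For $j=1$, this holds after the first iteration, since
$\bm u_1\ge\bm 0$.

Consider phase $j$ before $\bm p_j$ is returned. Under the uniform distribution on
$\{i\mid\chi_j(i)=1\}$, every answer so far has edge at most $b_j$.
By~\eqref{eq:bias} and $L<1$,
\begin{equation}
  G\le b_j+\delta/2.
  \label{eq:Gupper}
\end{equation}
Moreover, every answer $\bm a$ so far satisfies
\begin{equation}
  \|b_{j+1}\bm 1-\bm a\|_\infty\le3\big(b_{j+1}-\avg(\bm a)\big).
  \label{eq:flat}
\end{equation}
Indeed, for $\bm a=\bm u_{j'}$, the vector $b_{j+1}\bm 1-\bm a$ is non-negative
and takes its maximum on half of the examples. For $\bm a=\bm p_{j'}$, the two
sides are $b_{j+1}+3/4$ and $3b_{j+1}+3/4$. By convexity, \eqref{eq:flat} holds
for the current combination $\bm z$ as well. By~\eqref{eq:avg},
$\avg(\bm z)\ge G\ge b_{j+1}-17\delta$. Therefore
$\|\bm u_j-\bm z\|_\infty\le8\delta+51\delta\le60\delta$.

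Suppose that $\bm u_j$ is returned with an edge of at least $G+\delta/2$. Then
\eqref{eq:fw} with $\lambda=1/14400$ shows that $G$ increases by at least
$\delta(\lambda/2-3600\lambda^2)=\delta/57600$.

In the first part of the phase, every edge is at least $b_j$. So $G$ reaches
$b_j-\delta=b_{j+1}-9\delta$ within $8\cdot57600+1<5\cdot10^5$ iterations. Since
$G$ never decreases, this gives the induction step. In the second part, every
answer $\bm u_j$ has edge at least $b_j+\delta$. By~\eqref{eq:Gupper}, there are
at most $1.5\cdot57600$ such answers. So the phase ends within $10^6$ iterations.
\end{proof}

Now suppose that the FW scheme has exponent $\kappa\ge0$ with constant $C$. Take
$m$ and $\nu$ as in Lemma~\ref{lem:fwlower}, so that $L<1$. Part (i) gives
$\min\{1,1/\eta\}\le4C/\sqrt T$. For large $T$, this forces
$\eta\ge\sqrt T/(4C)$, and hence $J=\Omega(\sqrt T)$. Part (ii) then gives
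\[
  \frac1{16}\le\frac{C}{\sqrt T}\Big(\frac TJ\Big)^{\kappa/2}
  =O\big(T^{(\kappa-2)/4}\big).
\]
Letting $T\to\infty$ yields $\kappa\ge2$, which completes the proof of
Theorem~\ref{thm:fw}.

\end{document}
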